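\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Rmax}{\mathbb{R}_{\max}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\wait}{\mathsf{wait}}
\newcommand{\halt}{\mathsf{halt}}
\newcommand{\open}{\mathsf{open}}
\newcommand{\tick}{\mathsf{tick}}
\newcommand{\go}{\mathsf{go}}
\DeclareMathOperator{\Pre}{Pre}

\title{Finite Preview in Switched Fully Actuated\\ Max-plus Linear Systems with Precedence Semimodules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

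\begin{abstract}
Consider a fully actuated max-plus linear system with precedence constraints, whose matrices switch according to an arbitrary sequence of modes. The controller chooses the initial state and learns each mode $h$ steps in advance. We ask whether some finite $h$ allows it to satisfy the constraints forever. For integer data, we prove that (i) this question is decidable and EXPTIME-complete, and (ii) the largest finite preview needed by a system with $n$ events and entries bounded by $W$ is $W\cdot 2^{2^{\Theta(n)}}$. The lower bound in (ii) uses systems whose dates need not be non-decreasing. With irreducible constraint matrices, preview $W\cdot2^{O(n^3)}$ suffices whenever any finite preview does. If a single event has no actuator, the question becomes undecidable.
\end{abstract}

\noindent\emph{Keywords:} max-plus algebra, controlled invariance, switched systems, preview, P-time event graphs

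\section{Introduction}

A set of states is controlled invariant when suitable inputs can prevent the state from ever leaving it. For max-plus linear systems, Katz \cite{katz} studied a fixed-point algorithm for the largest such set inside a given semimodule. This algorithm need not terminate. Zorzenon and Raisch \cite{source} showed that it is well behaved when every event has its own actuator and the specification consists of precedence constraints, such as time windows. If such a system with $n$ events has an admissible real trajectory, then the algorithm stops in fewer than $n^2$ steps. In this sense, a controller never has to look more than about $n^2$ steps ahead.

In a plant that makes several products, the time windows change from one job to the next. This leads to the switched linear-dual inequalities of \cite{sldi}, which were analyzed there for periodic and intermittently periodic schedules fixed in advance. Consistency of ultimately periodic constraints is treated in \cite{infinite}. Suppose instead that jobs arrive in an arbitrary order, and that each is announced $h$ steps beforehand. Is there still an $h$ that is enough, and how large can it be?

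We answer both questions for integer data. The existence of a sufficient preview is decidable and EXPTIME-complete, and the quadratic horizon of \cite{source} is replaced by a doubly exponential one, which cannot be avoided. Full actuation is essential, as removing one actuator makes the problem undecidable.

Invariant sets under a prescribed preview are studied in \cite{liu}. Finite networks of precedence constraints that are revealed online are studied in \cite{cairo}. The work closest to our question concerns delay games. For finite alphabets and deterministic parity automata, Klein and Zimmermann \cite{kz}, improving on \cite{hkt}, proved that the existence of a sufficient lookahead is EXPTIME-complete and that the worst-case lookahead is exponential. For context-free conditions, the problem is undecidable \cite{flz}. The finite-state results do not cover our setting, where differences between dates are unbounded. They do apply when the constraint matrices are irreducible with integer entries bounded by $W$: rounding and factoring out translations leaves $(2nW)^{O(n)}$ states. The resulting lookahead bound is doubly exponential in $n$. In that case, our bound is singly exponential in $n$ and linear in $W$.

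Section~\ref{se:2} collects facts about precedence constraints, and Section~\ref{se:3} states the problem and the results. Section~\ref{se:4} proves the upper bounds. Its key point is that, for every block length $h$, the maximal controlled invariant sets attached to all blocks of $h$ modes are described by a single vector with $3^n$ entries. Section~\ref{se:5} gives an example, the lower bounds and the undecidability proof, and Section~\ref{se:6} concludes.

\subsection*{Notation}

We write $\N=\{1,2,\dots\}$ and $\Rmax=\R\cup\{-\infty\}$. The standard inner product is $d\cdot x$, and $\mathbf 1_i$ is the $i$-th standard unit vector. The symbols $+$ and $\sum$ denote standard addition. For a finite alphabet $\Sigma$, the sets of words of length $h$ and of infinite words are $\Sigma^h$ and $\Sigma^\omega$. The maximum of the empty set is $-\infty$.

\section{Preliminaries}\label{se:2}

\subsection{Max-plus algebra}

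Matrices over $\Rmax$ are added and multiplied by $(A\oplus B)_{ij}=\max\{A_{ij},B_{ij}\}$ and $(AB)_{ij}=\max_k(A_{ik}+B_{kj})$, and are compared entrywise. The identity matrix is $E$. The precedence graph of a square matrix $M$ has an arc $j\to i$ of weight $M_{ij}$ whenever $M_{ij}\neq-\infty$. Thus $(M^h)_{ij}$ is the largest weight of a path of length $h$ from $j$ to $i$. The matrix is irreducible if its graph is strongly connected.

\subsection{Precedence constraints and support vectors}

The \emph{precedence polyhedron} of $M\in\Rmax^{q\times q}$ is $\{x\in\R^q\mid x\geq Mx\}$, the set of real points of the precedence semimodule of $M$. An arc $j\to i$ stands for the inequality $(\mathbf 1_i-\mathbf 1_j)\cdot x\geq M_{ij}$. The \emph{net inflow} of a multiset of arcs is the sum of their vectors $\mathbf 1_i-\mathbf 1_j$. We need two classical facts.

\begin{lem}\label{le:classical}
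Let $\X$ be the precedence polyhedron of $M\in\Rmax^{q\times q}$.
\begin{enumerate}
\item[(a)] Real values $x_i$, given on a possibly empty set $I$ of nodes, extend to a point of $\X$ if and only if no elementary circuit has positive weight and, for all $i,j\in I$, every elementary path from $j$ to $i$ has weight at most $x_i-x_j$.
\item[(b)] If $\X\neq\emptyset$ and $d\in\{-1,0,1\}^q$, then $\inf_{x\in\X}d\cdot x$ is the largest weight of a multiset of at most $q^2$ arcs with net inflow $d$.
\end{enumerate}
\end{lem}

For (a), see \cite{dmp}. Part (b) follows from linear programming duality and the integrality of network flows \cite{schrijver}. Indeed, an optimal integer flow splits into at most $q/2$ elementary paths and some circuits. The circuits have non-positive weight and can be dropped.

Throughout the paper, let
\[
D=\{-1,0,1\}^n,\qquad D_1=\{\mathbf 1_i-\mathbf 1_j\mid 1\leq i,j\leq n\},\qquad m=n^2 .
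\]
Note that $0\in D_1\subseteq D$. The \emph{support vector} $\sigma(\X)\in\Rmax^D$ of a nonempty set $\X\subseteq\R^n$ is given by $\sigma(\X)_d=\inf_{x\in\X}d\cdot x$. For $g\in\Rmax^D$, define a precedence polyhedron $\PP(g)$ and a vector $\widehat g\in\Rmax^D$ by
\[
\PP(g)=\{x\in\R^n\mid(\forall r\in D_1)\ r\cdot x\geq g_r\},\qquad
\widehat g_d=\max_{\substack{r_1,\dots,r_m\in D_1\\ r_1+\dots+r_m=d}}\ \sum_{s=1}^m g_{r_s}.
\]
Clearly $\PP(g)\cap\PP(g')=\PP(g\oplus g')$.

\begin{lem}\label{le:closure}
Let $g_0\geq0$. Then $\PP(g)\neq\emptyset$ if and only if $\widehat g_0\leq0$. In that case, $\sigma(\PP(g))=\widehat g$.
\end{lem}
\begin{proof}
Every $x\in\PP(g)$ satisfies $d\cdot x\geq\widehat g_d$ for all $d\in D$. On the other hand, a multiset of at most $m$ arcs with net inflow $d$ has weight at most $\widehat g_d$, because it can be padded with terms $r_s=0$. Both claims now follow from Lemma~\ref{le:classical}.
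\end{proof}

\section{Problem statement and solution}\label{se:3}

\subsection{The problem}

Let $\Sigma$ be a finite set of modes. Each $a\in\Sigma$ comes with matrices $A_a,L_a,\tilde R_a,C_a,C_a'\in\Rmax^{n\times n}$. Under a \emph{schedule} $w=w_1w_2\dots\in\Sigma^\omega$, the plant evolves as
\begin{equation}\label{eq:plant}
x(k+1)=A_{w_k}x(k)\oplus Bu(k),
\end{equation}
and must satisfy, for all $k\in\N$,
\begin{equation}\label{eq:spec}
x(k)\geq C_{w_k}x(k)\oplus L_{w_k}x(k+1),\qquad
x(k+1)\geq\tilde R_{w_k}x(k)\oplus C'_{w_k}x(k+1).
\end{equation}
Except in Theorem~\ref{th:undecidable}, the plant is fully actuated: $B=E$. With one mode and $C'=C$, this is the setting of \cite{source}. As there, $x(k+1)\geq x(k)$ is required only if the matrices impose it.

A \emph{controller with preview} $h\geq0$ chooses $x(1)$ as a function of $w_1\dots w_h$, and $u(k)$ as a function of $w_1\dots w_{k+h}$. These functions are arbitrary. Preview $h$ \emph{suffices} if some such controller produces, for every schedule, a trajectory in $\R^n$ satisfying \eqref{eq:spec}. Every larger preview then suffices too. Let $h^*$ be the least sufficient preview, with $h^*=\infty$ if there is none. We want to decide whether $h^*<\infty$, and to bound $h^*$ when it is finite.

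\subsection{Equivalent formulation}

Put $R_a=A_a\oplus\tilde R_a$, and let $\K_a\subseteq\R^{2n}$ be the precedence polyhedron of
\[
H_a=\begin{bmatrix}C_a&L_a\\R_a&C_a'\end{bmatrix}.
\]
As observed in \cite{source}, full actuation allows the controller to reach exactly the states $x(k+1)\geq A_{w_k}x(k)$. Hence preview $h$ suffices if and only if each $x(k)\in\R^n$ can be chosen as a function of $w_1\dots w_{k+h-1}$ so that
\begin{equation}\label{eq:main}
(\forall k\in\N)\qquad (x(k),x(k+1))\in\K_{w_k}.
\end{equation}
We call $w_k\dots w_{k+h-1}$ the \emph{window} at step $k$.

\begin{rem}
The matrices $C'_a$ are only a convenience. They can be eliminated by adding $n$ events $y(k)=x(k+1)$ and requiring $y(k)\geq C'_{w_k}y(k)$. This changes $h^*$ by at most one.
\end{rem}

\subsection{The solution}

From now on, the finite entries of the matrices $H_a$ are integers of absolute value at most $W\in\N$, written in binary.

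\begin{thm}\label{th:upper}
For a fully actuated plant, the following hold.
\begin{enumerate}
\item[(1)] If $h^*<\infty$, then $h^*\leq W\cdot2^{O(n^33^n)}$.
\item[(2)] If $h^*<\infty$ and every $H_a$ is irreducible, then $h^*\leq W\cdot2^{O(n^3)}$.
\item[(3)] In time $2^{O(n^3)}\operatorname{poly}(|\Sigma|,\log W)$, one can decide whether $h^*<\infty$ and, if so, find $h\in\N$ with $h\leq\max\{h^*,1\}\leq2h$.
\end{enumerate}
\end{thm}

In particular, the bounds on $h^*$ do not depend on the number of modes, and the algorithm is polynomial for fixed $n$.

\begin{thm}\label{th:lower}
\begin{enumerate}
\item[(1)] For all $\ell,W\in\N$, there is a fully actuated system with $24\ell+8$ events, $4\ell+6$ modes and finite entries in $\{-1,0,1,W\}$ such that $h^*=W\cdot2^{2^\ell}+1$.
\item[(2)] For fully actuated plants, deciding whether $h^*<\infty$ is EXPTIME-complete. This remains true if all entries of all $H_a$ are integers in $[-2n,2n]$ and $R_a\geq E$, so that dates are non-decreasing.
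\end{enumerate}
\end{thm}

\begin{thm}\label{th:undecidable}
Let $B$ be the identity matrix with its last column deleted. For matrices with integer or $-\infty$ entries, it is undecidable whether $h^*<\infty$, even under the promise that $h^*\in\{0,\infty\}$.
\end{thm}

\section{Geometric approach}\label{se:4}

In this section we assume that every $\K_a$ is nonempty. This can be checked in polynomial time, and otherwise $h^*=\infty$.

\subsection{Controlled invariant families}

For $h\in\N$, $v\in\Sigma^h$ and $\Y\subseteq\R^n$, let $\Pre_v(\Y)$ be the set of all $x_0$ for which there are $x_1,\dots,x_h$ with $(x_{t-1},x_t)\in\K_{v_t}$ for $1\leq t\leq h$ and $x_h\in\Y$. An \emph{invariant family of order} $h$ is a family $(\X_v)_{v\in\Sigma^h}$ of nonempty subsets of $\R^n$ such that
\[
(\forall v,v'\in\Sigma^h)\qquad\X_v\subseteq\Pre_v(\X_{v'}).
\]
Replacing a sliding window by blocks, at the cost of a factor of two, is a device from delay games \cite{hkt,kz}.

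\begin{lem}\label{le:blocks}
If preview $h\in\N$ suffices, then an invariant family of order $h$ exists. If such a family exists, then preview $2h$ suffices.
\end{lem}
\begin{proof}
Given a controller, let $\X_v$ contain the states $x(k)$ that it produces, over all schedules and steps at which the window is $v$. This set is nonempty. We can continue the schedule after the window with any $v'\in\Sigma^h$ without changing $x(k)$, and then $x(k+h)\in\X_{v'}$. So the family is invariant.

Conversely, cut the schedule into blocks $v^0,v^1,\dots$ of length $h$, and choose $x(1)\in\X_{v^0}$. From $x(th+1)\in\X_{v^t}$, choose the next $h$ states so that the last lies in $\X_{v^{t+1}}$. These choices use only $w_1\dots w_{th+2h}$, as preview $2h$ permits.
\end{proof}

The recursion of \cite{source} takes a Kleene star at each step, so it is nonlinear in the constraint matrix. The next lemma replaces it by a linear one in higher dimension. Define $\Gamma_a\in\Rmax^{D\times D}$ and $\Gamma_v$ by
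\[
\Gamma_a(d,e)=\inf_{(x,y)\in\K_a}(d\cdot x-e\cdot y),\qquad\Gamma_v=\Gamma_{v_1}\cdots\Gamma_{v_h}.
\]
By Lemma~\ref{le:classical}(b), the finite entries of $\Gamma_a$ are integers of absolute value at most $4n^2W$. Also, $\Gamma_a(0,0)=0$, and hence $\Gamma_v(0,0)\geq0$.

\begin{lem}\label{le:linear}
For every nonempty precedence polyhedron $\Y\subseteq\R^n$ and every $v\in\Sigma^h$,
\[
\Pre_v(\Y)=\PP\big(\Gamma_v\,\sigma(\Y)\big).
\]
\end{lem}
\begin{proof}
Let $g=\Gamma_v\sigma(\Y)$. If $x_0,\dots,x_h$ witness $x_0\in\Pre_v(\Y)$, then for all $d_0,\dots,d_h\in D$,
\[
d_0\cdot x_0=\sum_{t=1}^h(d_{t-1}\cdot x_{t-1}-d_t\cdot x_t)+d_h\cdot x_h
\geq\sum_{t=1}^h\Gamma_{v_t}(d_{t-1},d_t)+\sigma(\Y)_{d_h}.
\]
Maximizing over $d_1,\dots,d_h$ gives $x_0\in\PP(g)$.

For the converse, consider the precedence graph of all constraints on $x_0,\dots,x_h$, keeping parallel arcs. It has layers $0,\dots,h$ of $n$ nodes each. Say that the arcs from $H_{v_t}$ have type $t$, and that those from $\Y$ have type $h+1$. Let $\rho$ be an elementary circuit, or an elementary path from node $j$ to node $i$ of layer $0$. For $0\leq t\leq h$, let $d_t$ be the net inflow, restricted to layer $t$, of the arcs of $\rho$ of type $t+1$.

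Since $\rho$ enters and leaves each node at most once, $d_t\in D$. Moreover, $d_0=0$ for a circuit and $d_0=\mathbf 1_i-\mathbf 1_j$ for a path. For $1\leq t\leq h$, the net inflow of $\rho$ on layer $t$ is zero, so its arcs of type $t$ have net inflow $-d_t$ there. Adding the inequalities of these arcs shows that their total weight is at most $d_{t-1}\cdot x-d_t\cdot y$ for all $(x,y)\in\K_{v_t}$. It is therefore at most $\Gamma_{v_t}(d_{t-1},d_t)$. Likewise, the arcs of type $h+1$ weigh at most $\sigma(\Y)_{d_h}$. Thus $\rho$ weighs at most $g_{d_0}$.

If $x_0\in\PP(g)$, then $g_{d_0}\leq d_0\cdot x_0$ for every such $\rho$. By Lemma~\ref{le:classical}(a), $x_0$ extends to a solution.
\end{proof}

\subsection{A finite characterization}

Define $\Delta\in\Rmax^{D^m\times D^m}$ by $\Delta(\mathbf d,\mathbf e)=\max_{a\in\Sigma}\sum_{s=1}^m\Gamma_a(d_s,e_s)$. Expanding the matrix products gives
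\begin{equation}\label{eq:power}
\Delta^h(\mathbf d,\mathbf e)=\max_{v\in\Sigma^h}\sum_{s=1}^m\Gamma_v(d_s,e_s).
\end{equation}
A \emph{rule} is a pair $p=(\mathbf r,\mathbf e)\in D_1^m\times D^m$ whose \emph{head} $d(p)=r_1+\dots+r_m$ lies in $D$. Its \emph{arguments} are $e_1,\dots,e_m$, and its \emph{weight} is $\omega_p(h)=\Delta^h(\mathbf r,\mathbf e)$. Consider the following system in $z\in\Rmax^D$:
\begin{equation}\tag{$S_h$}
z_0=0,\qquad z_{d(p)}\geq\omega_p(h)+z_{e_1}+\dots+z_{e_m}\quad\text{for every rule }p=(\mathbf r,\mathbf e).
\end{equation}
The analogue of Katz's algorithm for blocks is
\begin{equation}\label{eq:iteration}
\X_v^0=\R^n,\qquad\X_v^{k+1}=\bigcap_{v'\in\Sigma^h}\Pre_v(\X^k_{v'}).
\end{equation}

\begin{thm}\label{th:characterization}
An invariant family of order $h$ exists if and only if $(S_h)$ is solvable. In that case, \eqref{eq:iteration} reaches the maximal invariant family $(\X_v^*)$ within $3^n$ steps, the vector $z=\bigoplus_v\sigma(\X_v^*)$ solves $(S_h)$, and $\X_v^*=\PP(\Gamma_vz)$ for all $v$.
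\end{thm}
\begin{proof}
Put $F(z)=\bigoplus_{v\in\Sigma^h}\widehat{\Gamma_vz}$. By \eqref{eq:power}, the system $(S_h)$ says that $z_0=0$ and $z\geq F(z)$. Note that $z_0=0$ implies $(\Gamma_vz)_0\geq0$, so Lemma~\ref{le:closure} applies to $\Gamma_vz$.

Let $z$ solve $(S_h)$ and set $\X_v=\PP(\Gamma_vz)$. By Lemma~\ref{le:closure}, $\X_v\neq\emptyset$ and $\sigma(\X_v)\leq z$. By Lemma~\ref{le:linear}, $\Pre_v(\X_{v'})=\PP(\Gamma_v\sigma(\X_{v'}))\supseteq\X_v$. So this family is invariant.

Conversely, suppose that an invariant family exists. The families \eqref{eq:iteration} decrease and contain every invariant family. Hence the vectors $z^k=\bigoplus_v\sigma(\X_v^k)$ are non-decreasing and bounded above, and $z_0^k=0$. Lemmas~\ref{le:linear} and \ref{le:closure} give, by induction,
\begin{equation}\label{eq:zk}
\X_v^{k+1}=\PP(\Gamma_vz^k),\qquad z^{k+1}=F(z^k).
\end{equation}
The limit $z$ of the $z^k$ therefore solves $(S_h)$.

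To bound the number of steps, we use derivation trees, a standard tool for such equations \cite{ekl}. Consider finite trees whose leaves have label $0$ and weight $0$. Each inner node carries a rule, has its weight, is labeled by its head, and has children labeled by its arguments. Since $z^0_d=-\infty$ for $d\neq0$, unfolding \eqref{eq:zk} shows that $z^k_d$ is the largest total weight of a tree of height at most $k$ with root label $d$.

Suppose that, in a tree of finite weight, a node and a proper descendant have the same label $e$. Then $z_e$ is finite. Let $\omega$ be the weight of the larger subtree minus that of the smaller. Adding inequalities of $(S_h)$ gives $z_e\geq\omega+z_e$, so $\omega\leq0$. We may thus replace the larger subtree by the smaller. It follows that height $3^n-1$ is enough, and $z^k=z$ for all $k\geq3^n-1$. The remaining claims follow from \eqref{eq:zk}.
\end{proof}

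\subsection{Proof of the upper bounds}

The system $(S_h)$ depends on $h$ only through a power of the single matrix $\Delta$. Let
\[
N=3^n,\qquad Q=N^m=3^{n^3},\qquad U=4n^4W.
\]
Then $\Delta$ has order $Q$, and its finite entries are integers of absolute value at most $U$.

\begin{lem}\label{le:pump}
Let $h\geq Q$ and $\omega_p(h)>-\infty$. There is a rational $\lambda_p$ with denominator at most $Q$ such that
\[
\omega_p(h)\leq\lambda_ph+2QU,\qquad(\forall j\in\N)\quad\omega_p(h+jQ!)\geq\omega_p(h)+jQ!\,\lambda_p .
\]
\end{lem}
\begin{proof}
Take a path of length $h$ and weight $\omega_p(h)$ in the graph of $\Delta$, with the endpoints specified by $p$. It splits into an elementary path of length $l<Q$ and at least one elementary circuit. Let $\lambda_p$ be the largest mean weight of these circuits. Then $|\lambda_p|\leq U$ and $\omega_p(h)\leq\lambda_p(h-l)+lU$, which gives the first inequality. For the second, insert further copies of a circuit attaining $\lambda_p$. Its length divides $Q!$.
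\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
We first turn $(S_h)$ into a linear program. Let $P\subseteq D$ be the least set that contains $0$ and contains the head of every rule of finite weight whose arguments lie in $P$. Every solution of $(S_h)$ is finite on $P$. Let $(S_h')$ consist of the inequalities of these rules, with $z_0=0$ and real unknowns $z_d$, $d\in P\setminus\{0\}$. A solution of $(S_h')$, extended by $-\infty$ outside $P$, solves $(S_h)$. So either both systems are solvable or neither is.

(1) Let $h^*<\infty$. By Lemma~\ref{le:blocks} and Theorem~\ref{th:characterization}, $(S_{h'})$ is solvable for all large $h'$. Suppose that $h\geq Q$ and that $(S_h)$ is unsolvable. Write $(S_h')$ as $a_p\cdot z\geq\omega_p(h)$. There are fewer than $N$ unknowns, and each $a_p$ is an integer vector of $1$-norm at most $m+1$. Farkas' lemma gives multipliers $y_p\geq0$ with
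\begin{equation}\label{eq:farkas}
\sum_py_pa_p=0,\qquad\sum_py_p\,\omega_p(h)>0 .
\end{equation}
We may take $y$ on an extreme ray of the cone $\{y\geq0\mid\sum_py_pa_p=0\}$. It then has at most $N$ nonzero entries. By Cramer's rule, they can be scaled to integers not exceeding $(m+1)^N$.

Let $\Lambda=\sum_py_p\lambda_p$, and let $h'=h+jQ!$ with $j$ large. By Lemma~\ref{le:pump}, weights that are finite at $h$ are finite at $h'$. A solution of $(S_{h'})$ is therefore finite on $P$. Combining its inequalities with the multipliers $y_p$, we obtain
\[
0\geq\sum_py_p\,\omega_p(h')\geq\sum_py_p\,\omega_p(h)+jQ!\,\Lambda .
\]
Hence $\Lambda<0$. Its denominator is at most $Q^N$, so $\Lambda\leq-Q^{-N}$. Now \eqref{eq:farkas} and Lemma~\ref{le:pump} give $0<-hQ^{-N}+2QUN(m+1)^N$, that is,
\[
h<\bar h:=2UN(m+1)^NQ^{N+1}.
\]
Thus $(S_{\bar h})$ is solvable, and $h^*\leq2\bar h=W\cdot2^{O(n^33^n)}$.

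(2) Let $h=3Q^2U$, and choose $j\in\N$ so that $(S_{h'})$ is solvable for $h'=h+jQ!$. Take the solution $z=\bigoplus_v\sigma(\X_v^*)$ of $(S_{h'})$ given by Theorem~\ref{th:characterization}. Each $\X_v^*$ is invariant under adding a constant to all coordinates. By irreducibility, any two coordinates of a point of $\X_v^*$ differ by at most $2nW$. Hence $|z_d|\leq n^2W$ if the entries of $d$ sum to zero, as they do for every head, and $z_d=-\infty$ otherwise.

We claim that $z$ solves $(S_h)$. Let $\omega_p(h)$ be finite. If $\lambda_p\geq0$, then $\omega_p(h)\leq\omega_p(h')$, so the inequality of $p$ holds. Otherwise $\lambda_p\leq-1/Q$, and $\omega_p(h)\leq-QU\leq-4n^4W$. The right-hand side of the inequality is then at most $-3n^4W\leq z_{d(p)}$. This proves the claim, and $h^*\leq6Q^2U$.

(3) By the proof of (1), $h^*<\infty$ if and only if $(S_{\bar h})$ is solvable. The matrices $\Gamma_a$ are obtained from $9^n|\Sigma|$ linear programs of polynomial size. For $h\leq\bar h$, repeated squaring computes $\Delta^h$ with $O(Q^3\log\bar h)$ operations on integers of $O(\log\bar h)$ bits. Here $\log\bar h=O(n^33^n+\log W)$. We then compute $P$ and solve $(S_h')$, which has at most $Q^2$ inequalities, by polynomial-time linear programming \cite{schrijver}. All of this fits in the stated time.

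If $(S_{\bar h})$ is solvable, bisection finds an $h$ such that $(S_h)$ is solvable and either $h=1$ or $(S_{h-1})$ is unsolvable. This does not require solvability to be monotone in $h$. Lemma~\ref{le:blocks} gives $h\leq\max\{h^*,1\}\leq2h$.
\end{proof}

\section{Examples and lower bounds}\label{se:5}

\begin{exmp}
Let $n=2$ and $\delta\in\{0,1\}$, and call $x_2(k)-x_1(k)$ the offset. Modes $\mathsf a$ and $\mathsf b$ require the offset to be $0$ and $W$, respectively, and both dates to advance by at least $1$. In mode $\mathsf c$, the date $x_1$ advances by exactly $1$ and $x_2$ by an amount in $[1,1+\delta]$. Every schedule, taken alone, has an admissible trajectory: during a run of $\mathsf c$'s, keep the offset required at its end, if any.

With preview $h$, however, schedules starting with $\mathsf c^h\mathsf a$ and $\mathsf c^h\mathsf b$ share the state $x(1)$. Its offset must be at most $0$ and at least $W-\delta h$. So $h^*=\infty$ for $\delta=0$. For $\delta=1$ we get $h^*=W$, by using offset $W-t$ when the window starts with $\mathsf c^t\mathsf b$, and offset $0$ otherwise.
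\end{exmp}

The lower bounds rest on a similar conversion of a required offset into a required preview. The offset will be the result of an exponentially long computation.

\subsection{Register systems}

A \emph{register system} has finitely many real variables, called registers. Each mode imposes a list of inequalities of the forms
\begin{equation}\label{eq:register}
f\geq\theta+g_1'+\dots+g_t'\quad(t\geq0),\qquad 0\geq g_1'+g_2',
\end{equation}
where $\theta$ is an integer, $f,g_1,g_2,\dots$ are registers, and a prime denotes the value at the next step. Within one mode, each register occurs primed at most once. This is the copyless condition of cost register automata \cite{alur}, read backward in time.

We represent a register $f$ by an interval with two events $f^-,f^+$. Its value is the possibly negative length $f^+-f^-$, where we identify events with their dates. For $t\geq1$, the first form in \eqref{eq:register} is replaced by the precedence constraints
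\[
g_1^-(k+1)\geq f^-(k)+\theta,\qquad g_{s+1}^-(k+1)\geq g_s^+(k+1)\ \ (1\leq s<t),\qquad f^+(k)\geq g_t^+(k+1).
\]
For $t=0$, we use $f^+(k)\geq f^-(k)+\theta$. The second form is replaced by $g_2^-\geq g_1^+$ and $g_1^-\geq g_2^+$ at step $k+1$.

Adding these constraints gives back \eqref{eq:register}. Conversely, given the dates at step $k$, any new register values satisfying \eqref{eq:register} can be realized by dates at step $k+1$. Lay the intervals of each right-hand side end to end, starting at $f^-(k)+\theta$, or anywhere for the second form. The copyless condition ensures that no interval is placed twice.

A \emph{potential of order} $h\in\N$ assigns a value $\pi_f(v)\in\Rmax$ to each register $f$ and each $v\in\Sigma^h$, subject to the following condition. For all $a,a'\in\Sigma$ and $v\in\Sigma^{h-1}$, the inequalities of mode $a$ hold when each $f$ is replaced by $\pi_f(av)$ and each $g'$ by $\pi_g(va')$.

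\begin{lem}\label{le:potential}
Preview $h\in\N$ suffices for these precedence constraints if and only if there is a potential of order $h$.
\end{lem}
\begin{proof}
Given a controller, let $\pi_f(v)$ be the infimum of the values of $f$ over all schedules and steps with window $v$. A window can be continued by any letter, so $\pi$ is a potential. Conversely, give the registers the values of $\pi$ at the current window, replacing $-\infty$ by real numbers. At the first step these numbers are arbitrary. At each later step, choose them so negative that every inequality in which they occur primed holds. The other inequalities hold because $\pi$ is a potential.
\end{proof}

\subsection{Simulating a computation}

A \emph{configuration} is a vector $c\in\{0,1\}^\ell$. A \emph{move} $\kappa=(\kappa_1,\dots,\kappa_\ell)$ consists of partial injections of $\{0,1\}$ into itself. It acts coordinatewise, and $\kappa(c)$ is defined when every $\kappa_s(c_s)$ is. A \emph{program} consists of two sets of moves $\M_1,\M_2$, an initial configuration $c^0$, an integer reward $W_0\geq0$, and a move $\halt$. The configurations in the domain of $\halt$ are \emph{final}. Let $V_1,V_2$ be the least extended-real functions on configurations such that, with $V=V_1+V_2$ and $-\infty$ absorbing,
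\begin{equation}\label{eq:value}
V_i(c)\geq W_0\ \text{ if $c$ is final},\qquad V_i(c)\geq V(\kappa(c))\ \text{ if $\kappa\in\M_i$ is defined at $c$}.
\end{equation}
We consider only programs in which the value $+\infty$ does not occur.

Given a program and $\delta\in\{0,1\}$, we build a register system. The schedule will spell out configurations, and may repeat one in order to outlast the preview. This use of repetition comes from \cite[Theorem~4.3]{kz}. There are three kinds of modes:
\begin{itemize}
\item \emph{bits} $\langle s,b\rangle$, for $1\leq s\leq\ell$ and $b\in\{0,1\}$;
\item \emph{commands} $\wait$, $\halt$, and $(i,\kappa)$ for $\kappa\in\M_i$, which act on configurations as the identity, $\halt$, and $\kappa$, respectively;
\item \emph{control modes} $\open$, $\tick$, $\go_1$, $\go_2$.
\end{itemize}
A \emph{row} $\overline c$ is a word made of the $\ell$ letters $\langle s,c_s\rangle$, in any order.

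There are four main registers $\xi_1,\xi_2,\eta_1,\eta_2$. In addition, each pair $(i,s)\in\{1,2\}\times\{1,\dots,\ell\}$ has a \emph{checker} with six registers $\alpha,\beta_0,\beta_1,\gamma_0,\gamma_1,\zeta$, which carry the superscript $i,s$ when needed. The inequalities of checker $(i,s)$ are
\[
\begin{array}{ll}
\langle s,b\rangle: & \alpha\geq\beta_b',\quad\gamma_b\geq\zeta';\\[2pt]
\langle\tilde s,b\rangle,\ \tilde s\neq s: & g\geq g'\ \text{ for each of its six registers }g;\\[2pt]
\text{a command acting as }\kappa: & \beta_b\geq\gamma'_{\kappa_s(b)}\ \text{ whenever $\kappa_s(b)$ is defined},\quad\zeta\geq0 .
\end{array}
\]
The inequalities of the main registers are
\[
\begin{array}{ll}
\langle s,b\rangle: & \xi_i\geq\xi_i'\quad(i=1,2);\\[2pt]
\wait: & \xi_i\geq\xi_i'+\sum_s(\alpha^{i,s})'\quad(i=1,2);\\[2pt]
(i,\kappa): & \xi_i\geq\xi_1'+\xi_2'+\sum_s(\alpha^{i,s})';\\[2pt]
\halt: & \xi_i\geq W_0\quad(i=1,2);\\[2pt]
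\open: & 0\geq\eta_1'+\eta_2';\\[2pt]
\tick: & \eta_i\geq-\delta+\eta_i'\quad(i=1,2);\\[2pt]
\go_i: & \eta_i\geq1+\xi_1'+\xi_2'+\sum_s(\beta^{1,s}_{c^0_s})'.
\end{array}
\]
There are no other inequalities. The copyless condition holds because the maps $\kappa_s$ are injective. There are $12\ell+4$ registers, so $n=24\ell+8$.

We view each checker as a deterministic automaton whose states are its registers. An inequality $f\geq g'$ is a transition from $f$ to $g$. The run \emph{accepts} when it meets $\zeta\geq0$, and \emph{fails} when the current mode has no inequality for the current state.

\begin{lem}\label{le:checker}
Fix $i$, and run the checkers $(i,1),\dots,(i,\ell)$ on a word of length at least $2\ell+2$.
\begin{enumerate}
\item[(a)] Started in $\alpha$, they all accept if the word begins with $\overline c\,\kappa\,\overline{\kappa(c)}\,\tilde\kappa$ for some configuration $c$ and commands $\kappa,\tilde\kappa$. Otherwise, one of them fails.
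\item[(b)] Started in $\beta_{c_1},\dots,\beta_{c_\ell}$, they all accept if the word begins with $\kappa\,\overline{\kappa(c)}\,\tilde\kappa$ for some commands $\kappa,\tilde\kappa$. Otherwise, one of them fails.
\end{enumerate}
\end{lem}
\begin{proof}
Acceptance of the stated words is immediate. Suppose that no run in (a) fails. No index $s$ can repeat before the first letter that is not a bit, so that letter is among the first $\ell+1$. It must be a command $\kappa$, and every checker must then be in a state $\beta_{c_s}$ with $\kappa_s(c_s)$ defined. The same reasoning for the states $\gamma_b$ and $\zeta$ shows that a row $\overline{\kappa(c)}$ and a command come next. In (b), the first letter must be a command, and the rest is identical.
\end{proof}

\begin{prop}\label{pr:simulation}
If preview $h\in\N$ suffices for this system, then $1+V(c^0)\leq\delta h$. The converse holds when $h\geq2\ell+2$.
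\end{prop}
\begin{proof}
\emph{Necessity.} Let $\pi$ be a potential of order $h$, and extend it to infinite words through their first $h$ letters. Then $\pi(aw)$ and $\pi(w)$ satisfy the inequalities of mode $a$, for every $w\in\Sigma^\omega$. In particular, $\pi_g(w)\geq0$ if a checker started in $g$ accepts $w$.

Fix one row $\overline c$ for each $c$. Let $w^c=(\overline c\ \wait)^\omega$ and $\tilde V_i(c)=\pi_{\xi_i}(w^c)$. For a command $\kappa$ defined at $c$, the word
\[
(\overline c\ \wait)^h\ \overline c\ \kappa\ w^{\kappa(c)}
\]
has the same first $h$ letters as $w^c$. By Lemma~\ref{le:checker}, all checkers started in $\alpha$ after one of its commands accept. Following the inequalities for $\xi_i$ along this word gives $\tilde V_i(c)\geq\pi_{\xi_i}(\kappa\,w^{\kappa(c)})$. The right-hand side is at least $W_0$ if $\kappa=\halt$. It is at least $\tilde V_1(\kappa(c))+\tilde V_2(\kappa(c))$ if $\kappa$ is a command $(i,\cdot)$. So $\tilde V_1,\tilde V_2$ satisfy \eqref{eq:value}, and $\tilde V_i\geq V_i$ by minimality.

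The inequalities of $\go_i$ and $\wait$ now give $\pi_{\eta_i}(\go_i\,\wait\,w^{c^0})\geq1+V(c^0)$. Prefixing $h$ letters $\tick$ gives $\pi_{\eta_i}(\tick^h)\geq1+V(c^0)-\delta h$ for both values of $i$. The inequality of $\open$ forces $1+V(c^0)\leq\delta h$.

\emph{Sufficiency.} For each command $\kappa$, define $T_i(\kappa,c)$ by
\[
T_i(\wait,c)=V_i(c),\qquad T_i(\halt,c)=W_0,\qquad
T_i((j,\cdot),c)=\begin{cases}V(c)&\text{if }j=i,\\-\infty&\text{if }j\neq i.\end{cases}
\]
By \eqref{eq:value}, every command $\kappa$ defined at $c$ satisfies
\begin{equation}\label{eq:T}
T_i(\kappa,\kappa(c))\leq V_i(c).
\end{equation}
Let $\bar V\in\R$ be the largest of all values $T_i(\kappa,c)$. For $v\in\Sigma^h$, define $\pi(v)$ as follows.
\begin{itemize}
\item For a checker register $g$, let $\pi_g(v)=-\infty$ if the run from $g$ fails on $v$, and $\pi_g(v)=0$ otherwise.
\item If $v$ begins with zero or more bits, a command $\kappa$ and a row $\overline c$, let $\pi_{\xi_i}(v)=T_i(\kappa,c)$. Otherwise, let $\pi_{\xi_i}(v)=\bar V$.
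\item If $v$ begins with $\tick^t\go_i$, or if $t=h$ and $v=\tick^t$, let $\pi_{\eta_i}(v)=1+V(c^0)-\delta t$. Otherwise, let $\pi_{\eta_i}(v)=-\infty$.
\end{itemize}
We check the inequalities of mode $a$ for consecutive windows $av$ and $va'$, where now $v\in\Sigma^{h-1}$.

If a checker moves from $f$ to $g$ under $a$ and fails on $av$, then the run from $g$ fails on $va'$. A run from $\zeta$ accepts at once on a command. So all checker inequalities hold.

If $a$ is a bit, then $\pi_{\xi_i}(av)$ equals either $\pi_{\xi_i}(va')$ or $\bar V$. If $a=\halt$, it equals either $W_0$ or $\bar V$. In both cases the inequality holds.

Let $a=\wait$ or $a=(i,\cdot)$. If one of the checker terms on the right is $-\infty$, there is nothing to prove. Otherwise these terms are $0$, and $va'$ begins with $\overline c\,\kappa\,\overline{\kappa(c)}$ by Lemma~\ref{le:checker}. Then $\pi_{\xi_j}(va')\leq V_j(c)$ for $j=1,2$, by \eqref{eq:T}. The left-hand side is $T_i(a,c)$, which is $V_i(c)$ for $\wait$ and $V_1(c)+V_2(c)$ for $(i,\cdot)$, as required.

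For $a=\go_i$, Lemma~\ref{le:checker}(b) and \eqref{eq:T} bound the right-hand side by $1+V(c^0)$ in the same way. The inequalities of $\tick$ hold by the definition of $\pi_{\eta_i}$. Finally, $\pi_{\eta_1}$ and $\pi_{\eta_2}$ can both be finite only at $\tick^h$, where they equal $1+V(c^0)-\delta h\leq0$. This settles $\open$, and Lemma~\ref{le:potential} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
(1) Read configurations as binary numbers. Let $c^0=2^\ell-1$, let $0$ be the only final configuration, and let $W_0=W$ and $\delta=1$. Let $\M_1=\M_2$ consist of $\ell$ moves, the $j$-th of which changes bit $j$ from $1$ to $0$, changes all lower bits from $0$ to $1$, and keeps the higher bits. Exactly one move is defined at each $c>0$, and it subtracts one. Hence $V(c)=2^{c+1}W$. As $W\cdot2^{2^\ell}+1\geq2\ell+2$, Proposition~\ref{pr:simulation} gives $h^*=W\cdot2^{2^\ell}+1$. There are $2\ell$ bits, $2\ell+2$ commands and four control modes.

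(2) Membership in EXPTIME follows from Theorem~\ref{th:upper}(3). For hardness, recall that EXPTIME equals alternating polynomial space \cite{cks} and is closed under complement. Take an alternating polynomial-space machine and an input. We may assume that universal states have exactly two transitions for each scanned symbol.

Encode a machine configuration with one indicator bit for each state, each head position, and each pair of a cell and a symbol. A transition at a given head position tests every bit that it changes, so it is a move. Put existential transitions in both $\M_1$ and $\M_2$, and put the $i$-th universal transition in $\M_i$. Let $\halt$ test the bit of the accepting state, and set $W_0=\delta=0$. All values are $0$ or $-\infty$, and $V(c^0)=0$ exactly when the machine accepts. By Proposition~\ref{pr:simulation}, $h^*<\infty$ exactly when it rejects. The construction takes polynomial time.

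It remains to obtain the additional restrictions. Suppose that the machine rejects. The potential built above has values in $\{0,-\infty\}$, with $\pi_{\eta_i}\equiv-\infty$. Give $\eta_1,\eta_2$ the value $0$, and every other register $f$ the value $\max\{\pi_f,-1\}$. The inequalities of $\open$ and $\tick$ clearly hold. So do the others: if the potential on the left is $0$, the right-hand side is at most $0$, and if it is $-\infty$, some register on the right has value $-1$.

Let $t(k)$ be the date of $\xi_1^-$. Start all intervals at $0$ initially, and afterwards lay them end to end in the order in which they are written above. Keep $t(k+1)=t(k)$ if $\xi_1'$ does not occur in the current mode. Start at $t(k+1)$ all other intervals whose position is left free. Then $\eta_1,\eta_2$ always start at $t$, and $\xi_2$ starts within $1$ of $t$. The date $t$ changes only under a command or $\go_i$, and by at most $1$. The interval of a checker run first starts within $\ell+1$ of $t$, and its starting point does not move during the run. The run survives at most one command and no control mode. Hence every date at step $k$ is within $\ell+3$ of $t(k)$.

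Any two entries of $(x(k),x(k+1))$ thus differ by at most $2\ell+7\leq n$. We may therefore replace every entry of every $H_a$ by its maximum with $-n$. Adding these constraints also preserves $h^*=\infty$ when the machine accepts. Finally, the change of variables $x_i(k)\mapsto x_i(k)+kn$ adds $n$ to the entries of $R_a$ and subtracts $n$ from those of $L_a$. Now $R_a\geq E$, and all entries lie in $[-2n,2n]$.
\end{proof}

\subsection{Losing one actuator}

We use Krob's theorem \cite{krob}; see also \cite[Theorem~1]{dgm}. Given finitely many $q\times q$ matrices $\mu(a)$, a row vector $\iota$ and a column vector $\tau$, all with integer or $-\infty$ entries, it is undecidable whether
\begin{equation}\label{eq:krob}
\iota\,\mu(v)\,\tau\geq0\quad\text{for every word }v,\qquad\text{where }\mu(v)=\mu(v_1)\cdots\mu(v_{|v|}).
\end{equation}
Including the empty word is harmless, since one can add an isolated state that is both initial and final.

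\begin{proof}[Proof of Theorem~\ref{th:undecidable}]
Consider real variables $r,b$ and a real row vector $p$ of length $q$, with the following operations. Here $\oplus\,b$ acts on every entry.
\[
\begin{array}{llll}
\text{read }a: & p\leftarrow p\mu(a)\oplus b;\qquad & \text{lower}: & b\leftarrow b-1;\\[2pt]
\text{reset}: & p\leftarrow(r+\iota)\oplus b; & \text{test}: & \text{require }p\tau\oplus b\geq r.
\end{array}
\]
Using $q$ scratch variables, write each operation as a sequence of instructions. Each instruction assigns to one variable a max-plus linear form with at least one finite coefficient. The test is a single instruction that assigns $p\tau\oplus b$ to a scratch variable. Arrange these sequences as circuits that share only a root vertex, with one instruction on each arc.

Give each vertex its own copy of all variables, as actuated events, and add one unactuated event $x_n$. The modes are the arcs. In the mode of an arc, the last row of the plant matrix evaluates the arc's linear form on the copy at its origin, and all other rows are $-\infty$. The constraints say that the copy at its destination, at step $k+1$, equals the copy at its origin at step $k$, except that the assigned variable equals $x_n(k+1)$. The test also requires $x_n(k+1)\geq r(k)$, in the root copy. All other copies are unconstrained. These are precedence constraints.

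Suppose that \eqref{eq:krob} holds. Then the set $\mathcal S$ of real valuations with $p\mu(v)\tau\geq r$ for all $v$ is nonempty, is preserved by every operation, and passes the test. For each vertex, take the image of $\mathcal S$ under the instructions leading to it from the root, with $\mathcal S$ itself at the root. A controller can keep every copy in its set, by updating the destination copy as prescribed and leaving the others unchanged. Thus $h^*=0$.

Suppose instead that $\iota\mu(v)\tau<0$, and take a controller with preview $h$. Use a schedule that lowers $j\geq h$ times, resets, reads $v$, and tests. The initial values $r,b$ of the root copy do not depend on $j$, and the constraints determine the whole computation. The tested value is at most $\max\{r+\iota\mu(v)\tau,\ b-j+\theta\}$, with $\theta$ independent of $j$. This is less than $r$ for large $j$. Thus $h^*=\infty$.
\end{proof}

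\section{Conclusions}\label{se:6}

For fully actuated plants with precedence constraints and integer data, the existence of a sufficient preview is decidable under arbitrary switching. The reason is that controlled invariance over blocks of any length reduces to linear inequalities in $3^n$ unknowns. The problem is EXPTIME-complete, the necessary preview can be doubly exponential, and decidability is lost with one actuator fewer.

The hardness result holds for non-decreasing dates, but the doubly exponential examples do not impose this property. We leave open whether doubly exponential preview can be necessary when $R_a\geq E$ in every mode, and what the exact growth in $n$ is for irreducible matrices.

\end{document}
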